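\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\mf}{\mathbf}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Q}{\mathbf{Q}_{\mathcal G}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\cP}{\bm{\mathcal P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Note on Distributed State Estimation for Linear\\ Time-Varying Systems without a Gain Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
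\maketitle

\begin{abstract}
\noindent This note removes the gain threshold from asymptotically optimal distributed estimation of continuous-time linear time-varying systems. We modify the ODEFTC algorithm so that each neighbor is weighted by its information matrix. The system is assumed to have bounded coefficients, a known nonsingular prior and a bounded centralized Kalman-Bucy covariance. The network may be directed and switching, provided that it is uniformly strongly connected over windows of length $T\ge0$. We prove that every consensus gain $\kappa>0$ keeps the error covariance of each node within a constant factor of the centralized one at all times, and that the factor is $1+O(1/\kappa)$ for large $\kappa$ with $\kappa T\le1$. For unmodified ODEFTC, we determine the exact worst-case stability threshold on every fixed connected undirected graph. It is always larger than the gain previously claimed to be sufficient.
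\end{abstract}

\section{Introduction}

We study a network of sensors that observes a continuous-time linear system driven by noise. Each node must estimate the whole state from its own measurement and the messages of its neighbors. The benchmark is the Kalman-Bucy filter \cite{Kalman1961} fed with all the measurements.

For linear time-invariant (LTI) systems on a fixed graph, Battilotti et al.\ \cite{Battilotti2020} showed that a consensus-based filter approaches this benchmark as its consensus gain $\kappa$ grows. Expansions in $1/\kappa$ for that filter appear in \cite{Lyu2024}. Perez-Salesa, Aldana-L\'opez and Sag\"u\'es extended the design to linear time-varying (LTV) systems with the ODEFTC algorithm \cite{odeftc}. Their subsequent note states that, for $\kappa$ above an explicit value $\kappa_0$, its error covariances are bounded and their asymptotic gap to the centralized one vanishes as $\kappa\to\infty$ \cite[Theorem 2]{note}. That statement needs a fixed undirected graph, uniform complete observability and a known bound on the derivatives of the sensor models, and it gives no rate. Continuous-time observers for jointly connected networks have been developed separately, for noise-free LTI systems and under conditions on the plant, the switching or the gains \cite{Liu2022,Wang2023,Xu2024,Koo2026}.

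We improve on \cite[Theorem 2]{note} in two ways. Theorem \ref{th:main} shows that a modification of ODEFTC needs no threshold at all. It allows directed, jointly connected networks and discontinuous sensor models, and it replaces observability by boundedness of the centralized covariance, which is necessary. Its bound is relative, holds at every instant, and is explicit for large gains. Theorem \ref{th:odeftc} shows that some modification is unavoidable, by finding the exact worst-case threshold of ODEFTC on each fixed undirected graph, with an explicit covariance bound above it. In particular, the value $\kappa_0$ in \cite{note} turns out not to be sufficient.

The ingredients of the modification are known. It is a continuous-time counterpart of the consensus-on-information filters \cite{Kamal2013,Battistelli2014,Battistelli2015}, combined with push-sum weights \cite{Kempe2003}. In discrete time, filters of this family are stable with one exchange per sample under collective observability \cite{Battistelli2014,Battistelli2015,He2018}. The steady-state gap of a related filter decays with the number of exchanges \cite{Qian2022}. In continuous time, inverse-covariance weights \cite{Wu2016} and the exchange of Riccati solutions \cite{Kim2016} were proposed for LTI systems. Our contribution is the time-uniform comparison with the centralized filter in the LTV case. We obtain it by reading the coupled Riccati equations as a jump linear-quadratic problem \cite{Wonham1970} driven by a random walk on the network. A walk on the network was used earlier, for a gossip filter, by Kar and Moura \cite{Kar2011}.

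\section{Preliminaries}

\subsection{Notation}
We write $\I$ for an identity matrix, $\mf 1$ for the vector of $N$ ones, $\bm\iota_k$ for the $k$-th coordinate vector of $\mathbb R^N$, and $\mf E_k=\bm\iota_k\bm\iota_k^\top$. The symbol $\|\bullet\|$ is the Euclidean or induced norm, $\|\z\|_{\mf S}^2=\z^\top\mf S\z$, and $\preceq$ is the semidefinite order. Equations with white noise are understood in the It\^o sense. Time arguments are omitted when they are clear.

\subsection{ODEFTC and Its Modification}
The system and the measurements of the nodes $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, are
\begin{equation}
\dot{\mf x}=\A(t)\mf x+\mf w,\qquad \mf y_i=\mf C_i(t)\mf x+\mf v_i,\qquad t\ge0 .
\end{equation}
The white Gaussian noises $\mf w,\mf v_i$ have intensities $\W(t)\succeq\mf0$ and $\mf R_i(t)\succ\mf0$. The initial state $\mf x(0)\in\mathbb R^n$ is Gaussian with mean $\mf x_0$ and covariance $\PP_0\succ\mf0$. All of these are mutually independent. The link from $j$ to $i$ has weight $\omega_{ij}(t)\in[0,1]$, with $\omega_{ii}=0$. The coefficients and weights are deterministic and piecewise continuous. Let $\bm\Phi(t,s)$ be the transition matrix of $\A$, and put
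\[
\GG_i=\mf C_i^\top\mf R_i^{-1}\mf C_i,\qquad \GG=\textstyle\sum_i\GG_i .
\]

ODEFTC \cite{odeftc} runs on a fixed connected undirected graph $\mathcal G$, with $\omega_{ij}\in\{0,1\}$, Laplacian $\Q$ and algebraic connectivity $\lambda_{\mathcal G}$:
\begin{equation}\label{eq:odeftc}
\begin{aligned}
\dot{\xh}_i&=\A\xh_i+N\PP_i\mf C_i^\top\mf R_i^{-1}(\mf y_i-\mf C_i\xh_i)+\kappa\PP_i\textstyle\sum_j\omega_{ij}(\xh_j-\xh_i),\\
\dot\PP_i&=\A\PP_i+\PP_i\A^\top+\W-\PP_i\hat\Z_i\PP_i .
\end{aligned}
\end{equation}
Here $\hat\Z_i$ is the output of a discontinuous consensus protocol, started with $\sum_i\hat\Z_i(0)=N\GG(0)$, which reaches $\GG$ in a fixed time.

The modified algorithm discards that protocol and reweights the neighbors. With $\beta_{ij}=\kappa\omega_{ij}\pi_j/\pi_i$ and $\Z_i=\GG_i/\pi_i$, node $i$ runs
\begin{subequations}\label{eq:alg}
\begin{align}
\dot{\xh}_i&=\A\xh_i+\pi_i^{-1}\PP_i\mf C_i^\top\mf R_i^{-1}(\mf y_i-\mf C_i\xh_i)+\PP_i\textstyle\sum_j\beta_{ij}\PP_j^{-1}(\xh_j-\xh_i),\label{eq:alg-x}\\
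\dot\PP_i&=\A\PP_i+\PP_i\A^\top+\W-\PP_i\hat\Z_i\PP_i,\\
\hat\Z_i&=\Z_i+\textstyle\sum_j\beta_{ij}(\PP_j^{-1}-\PP_i^{-1}),\\
\dot\pi_i&=\kappa\textstyle\sum_j(\omega_{ij}\pi_j-\omega_{ji}\pi_i),\qquad \pi_i(0)=1/N.\label{eq:alg-pi}
\end{align}
\end{subequations}
The scalars $\pi_i$ are positive and sum to one. On undirected or weight-balanced networks $\pi_i\equiv1/N$, so a message consists of one vector and one symmetric matrix, as in ODEFTC. Otherwise, a node also sends $\pi_i$ and must know the total weight of its outgoing links. Unless stated otherwise, we use the \emph{nominal initialization} $\xh_i(0)=\mf x_0$, $\PP_i(0)=\PP_0$. For both algorithms, $\mf e_i=\mf x-\xh_i$ is the error and $\cP_i$ is its true covariance.

\subsection{Assumptions}
Let $\PP(t)$ be the covariance of the centralized filter, recalled in \eqref{eq:ckb} below.

\begin{assumption}\label{as:bounds}
There are constants $a,w\ge0$ and $g>0$ such that $\|\A(t)\|\le a$, $\|\W(t)\|\le w$ and $\|\GG(t)\|\le g$ for all $t\ge0$.
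\end{assumption}
\begin{assumption}\label{as:p}
There is a constant $p$ such that $\PP(t)\preceq p\I$ for all $t\ge0$.
\end{assumption}
\begin{assumption}\label{as:net}
There are $\delta>0$ and $T\ge0$ such that, for every nonempty $\mathcal S\subsetneq\mathcal V$ and all $s\ge0$, $t\ge s+T$,
\[
\int_s^t\sum_{j\in\mathcal S,\ i\notin\mathcal S}\omega_{ij}(r)\dd r\ge\delta(t-s).
\]
\end{assumption}

Assumption \ref{as:net} is uniform joint strong connectivity. It holds with $T=0$ for a fixed connected graph, and for arbitrary switching among strongly connected digraphs with unit weights. In \cite{note}, $\A$ and $\W$ are bounded, the stacked sensor model satisfies $\|\mf C\|\le c$ and $r_1\I\preceq\mf R\preceq r_2\I$ (in the form used there), and $(\A,\mf C)$ is uniformly completely observable. This gives Assumption \ref{as:bounds} with $g=c^2/r_1$, as well as Assumption \ref{as:p} \cite{Anderson1971}.

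The next condition, used throughout \cite{note}, is needed here only to show that initial transients are forgotten.

\begin{assumption}\label{as:obs}
There are $T_o,\gamma,p_1>0$ such that, for all $s\ge0$, $\PP(s)\succeq p_1\I$ and $\int_s^{s+T_o}\bm\Phi(r,s)^\top\GG(r)\bm\Phi(r,s)\dd r\succeq\gamma\I$.
\end{assumption}

\subsection{Optimal Centralized Filter}
The covariance $\PP(t)\succ\mf0$ of the Kalman-Bucy filter and its inverse $\Om=\PP^{-1}$ obey
\begin{equation}\label{eq:ckb}
\begin{aligned}
\dot\PP&=\A\PP+\PP\A^\top+\W-\PP\GG\PP,\qquad \PP(0)=\PP_0,\\
\dot\Om&=-\A^\top\Om-\Om\A-\Om\W\Om+\GG .
\end{aligned}
\end{equation}
This filter computes the conditional mean of the state. Hence every causal estimator satisfies $\E\{\mf e_i\mf e_i^\top\}\succeq\PP$, and none has bounded mean square error if Assumption \ref{as:p} fails.

\subsection{Auxiliary Results}
Let $\bm\Pi(t,s)$ be the transition matrix of the linear system \eqref{eq:alg-pi}, which is column-stochastic. Define $h_{jk}(t,s)=\Pi_{jk}(t,s)/\pi_j(t)$. The connectivity of the network enters the proof of Theorem \ref{th:main} only through the following mixing estimate of Doeblin type, which is proved in the Appendix.

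\begin{lemma}\label{lem:mix}
Under Assumption \ref{as:net}, for every $\kappa>0$ there are $M\ge1$ and $\sigma>0$ such that
\begin{equation}\label{eq:mix}
|h_{jk}(t,s)-1|\le\rho(t-s):=M\ex^{-\sigma(t-s)},\qquad t\ge s\ge0,\quad j,k\in\mathcal V .
\end{equation}
If $\kappa T\le1$, then $M$ and $\sigma/\kappa$ can be chosen to depend only on $N$ and $\delta$. For a fixed connected undirected graph, one can take $M=N-1$ and $\sigma=\kappa\lambda_{\mathcal G}$.
\end{lemma}

Taking $t=s$ and $j=k$ in \eqref{eq:mix} gives, under Assumption \ref{as:bounds},
\begin{equation}\label{eq:zbound}
1/\pi_j\le M+1,\qquad \Z_j\preceq(M+1)g\I .
\end{equation}

\begin{lemma}\label{lem:path}
The following properties hold.
\begin{enumerate}
\item Let a symmetric $\mf S(t)$ satisfy $\dot{\mf S}\preceq-\A^\top\mf S-\mf S\A-\mf S\W\mf S+\GG$, and let $\dot\z=\A\z+\W^{1/2}\uu$. Then $\frac{\mathrm d}{\mathrm dt}\|\z\|_{\mf S}^2\le\|\uu\|^2+\|\z\|_\GG^2$, with equality if $\mf S=\Om$ and $\uu=\W^{1/2}\Om\z$. In particular,
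\begin{equation}\label{eq:central}
\|\z(s)\|^2_{\Om(s)}\le\|\z(0)\|^2_{\Om(0)}+\int_0^s\big(\|\uu\|^2+\|\z\|_\GG^2\big)\dd r .
\end{equation}
\item Under Assumptions \ref{as:bounds} and \ref{as:obs}, there is $c_o$ such that every solution of $\dot\z=\A\z+\mf d$ satisfies
\begin{equation}\label{eq:obs}
\|\z(s)\|^2\le c_o\int_s^{s+T_o}\big(\|\mf d\|^2+\|\z\|_\GG^2\big)\dd r .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
In item 1, the derivative is at most $\|\uu\|^2+\|\z\|_\GG^2-\|\uu-\W^{1/2}\mf S\z\|^2$, with equality for $\mf S=\Om$. In item 2, $\gamma\|\z(s)\|^2\le\int_s^{s+T_o}\|\bm\Phi(r,s)\z(s)\|_\GG^2\dd r$. On this interval, $\|\bm\Phi(r,s)\z(s)-\z(r)\|^2\le T_o\ex^{2aT_o}\int_s^{s+T_o}\|\mf d\|^2$ by variation of constants, and \eqref{eq:obs} follows.
\end{proof}

\section{Optimality without a Gain Threshold}

Our main result is the following.

\begin{theorem}\label{th:main}
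Let Assumptions \ref{as:bounds}, \ref{as:p} and \ref{as:net} hold, and let $\kappa>0$ be arbitrary. Then algorithm \eqref{eq:alg} is well defined for all $t\ge0$ and has the following properties at every node.
\begin{enumerate}
\item\label{it:unb} The estimate $\xh_i(t)$ is unbiased, and $\cP_i(t)\preceq\PP_i(t)/\pi_i(t)$.
\item\label{it:all} There is a finite $b(\kappa)$, depending only on $a,w,g,p$ and on $M,\sigma$ in \eqref{eq:mix}, such that for all $t\ge0$
\[
\PP(t)\preceq\cP_i(t)\preceq(1+b(\kappa))\PP(t),\qquad
\frac{\PP(t)}{1+b(\kappa)}\preceq\PP_i(t)\preceq(1+b(\kappa))\PP(t).
\]
\item\label{it:rate} One can take
\begin{equation}\label{eq:b}
b(\kappa)=24M^2g\Big(\frac p\sigma+\frac{2w}{\sigma^2}\Big)
\end{equation}
whenever this number is at most $1$ and $\sigma\ge4a$. In particular, $b(\kappa)=O(1/\kappa)$ as $\kappa\to\infty$ with $\kappa T\le1$.
\item\label{it:init} Let Assumption \ref{as:obs} hold too, and start from any deterministic $\xh_j(0)$ and $\PP_j(0)\succ\mf0$. Then $\E\{\mf e_i(t)\}\to\mf0$ exponentially, and there are $C,\nu>0$ such that $\E\{\mf e_i(t)\mf e_i(t)^\top\}\preceq(1+b(\kappa)+C\ex^{-\nu t})\PP(t)$ for all $t\ge0$.
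\end{enumerate}
\end{theorem}

\begin{remark}
The bound in item \ref{it:unb} is available online at each node, and $b(\kappa)$ does not depend on the state dimension. If $T=0$, the centralized performance is recovered uniformly in time as $\kappa\to\infty$. If $T>0$ is small, the choice $\kappa=1/T$ gives a relative gap $O(T)$. Section \ref{sec:ex} shows that both orders are sharp. For small $\kappa$, the constant $b(\kappa)$ is finite but may be very large.
\end{remark}

Item \ref{it:all} is false for ODEFTC. To say precisely when it fails, consider a fixed connected undirected graph, let $\Q^+$ be the pseudoinverse of $\Q$, and define
\[
\theta_{\mathcal G}=\min\big\{\theta\ge0:\ N\mf E_k+\theta\Q\succeq\tfrac12\I\ \ \forall k\in\mathcal V\big\},\qquad
H_{\mathcal G}=N\max_k(\Q^+)_{kk}.
\]
We do not revisit the covariance layer of ODEFTC (see \cite[Theorem 1]{note}). Instead, we consider runs in which
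\begin{equation}\label{eq:layer}
\PP_i(t)\succ\mf0\ \text{ for all }t\ge0,\qquad \PP_i(t)-\PP(t)\to\mf0 .
\end{equation}
For constant sensor models, the admissible choice $\hat\Z_i(0)=\GG$ even gives $\PP_i\equiv\PP$.

\begin{theorem}\label{th:odeftc}
Consider ODEFTC \eqref{eq:odeftc} on a fixed connected undirected graph.
\begin{enumerate}
\item\label{it:theta} It holds that $1/(2\lambda_{\mathcal G})\le H_{\mathcal G}/2<\theta_{\mathcal G}\le3H_{\mathcal G}/2$.
\item\label{it:above} Let Assumption \ref{as:bounds} hold, let $\kappa>g\theta_{\mathcal G}$, and put $b_0=NgH_{\mathcal G}/(2(\kappa-g\theta_{\mathcal G}))$. If $\PP_i\equiv\PP$ for all $i$, then $\PP(t)\preceq\cP_i(t)\preceq(1+b_0)\PP(t)$ for all $t\ge0$. If instead \eqref{eq:layer} and Assumptions \ref{as:p} and \ref{as:obs} hold, then $\cP_i$ is bounded and $\limsup_{t\to\infty}\|\cP_i(t)-\PP(t)\|\le p\,b_0$.
\item\label{it:below} If $0<\kappa<g\theta_{\mathcal G}$, there is a scalar, observable and controllable LTI system with $\mf R_i=1$ and $\GG=g$ for which every run satisfying \eqref{eq:layer} has $\cP_i(t)\to\infty$ at all nodes.
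\end{enumerate}
\end{theorem}

\begin{remark}
The value given in \cite[Theorem 2]{note} is $\kappa_0=g/(2\lambda_{\mathcal G})$, with $g=c^2/r_1$. By items \ref{it:theta} and \ref{it:below}, it is too small on every connected graph, and by a factor larger than $N-1$ on the complete graph. The proof of \cite[Lemma 2]{note} treats the average error and the disagreement as decoupled. However, the local innovation terms couple them when the $\GG_i$ differ.
\end{remark}

Sections \ref{sec:dyn}--\ref{sec:init} prepare the proof of Theorem \ref{th:main}. They concern algorithm \eqref{eq:alg} under Assumptions \ref{as:bounds}--\ref{as:net}, with any deterministic $\xh_j(0)$ and $\PP_j(0)\succ\mf0$. The two theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\subsection{Error and Covariance Dynamics}\label{sec:dyn}
Let $\Om_j=\PP_j^{-1}$ and $\bm\eta_j=\Om_j\mf e_j$. Differentiation of these products and inverses turns \eqref{eq:alg} into
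\begin{align}
\dot\Om_j&=-\A^\top\Om_j-\Om_j\A-\Om_j\W\Om_j+\Z_j+\textstyle\sum_k\beta_{jk}(\Om_k-\Om_j),\label{eq:om}\\
\dot{\bm\eta}_j&=-(\A+\W\Om_j)^\top\bm\eta_j+\textstyle\sum_k\beta_{jk}(\bm\eta_k-\bm\eta_j)+\Om_j\mf w-\pi_j^{-1}\mf C_j^\top\mf R_j^{-1}\mf v_j.\label{eq:eta}
\end{align}
The purpose of the weights in \eqref{eq:alg-x} is that both equations contain the same coupling. We interpret it as the generator of a random walk.

Fix a node $i$, a vector $\bxi\in\mathbb R^n$ and a time $t$ in the interval of existence of \eqref{eq:om}. Let $J(s)$ be an auxiliary Markov chain on $\mathcal V$ that starts at $J(t)=i$ and runs \emph{backward} to $s=0$, jumping from $j$ to $k$ at rate $\beta_{jk}(s)$. Let $\mathcal F_r$ be generated by its path on $[r,t]$.

For $s\le r$, the probabilities $\phi_j(r)=\Pr\{J(s)=k\mid J(r)=j\}$ satisfy $\dot\phi_j=\sum_l\beta_{jl}(\phi_l-\phi_j)$. Thus the products $\pi_j\phi_j$ solve the differential equation in \eqref{eq:alg-pi}, and
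\begin{equation}\label{eq:trans}
\Pr\{J(s)=k\mid J(r)=j\}=h_{jk}(r,s)\,\pi_k(s).
\end{equation}
Write $\Z_J(s)=\Z_{J(s)}(s)$ and $\Om_J(s)=\Om_{J(s)}(s)$. By \eqref{eq:trans}, $\E\{\Z_J(s)\mid\mathcal F_r\}=\sum_kh_{J(r)k}(r,s)\GG_k(s)$. Lemma \ref{lem:mix} then gives
\begin{equation}\label{eq:cond}
-\rho(r-s)\GG(s)\preceq\E\{\Z_J(s)\mid\mathcal F_r\}-\GG(s)\preceq\rho(r-s)\GG(s).
\end{equation}

Along the walk, define on $[0,t]$
\begin{equation}\label{eq:z}
\dot\z=\A\z+\W^{1/2}\uu,\qquad \uu=\W^{1/2}\Om_J\z,\qquad \z(t)=\bxi .
\end{equation}
Both $\z(r)$ and $\uu(r)$ are bounded and $\mathcal F_r$-measurable. Put
\[
\bar\z=\E\z,\qquad\bar\uu=\E\uu,\qquad \mf m_k(s)=\E\{\z(s)1_{J(s)=k}\},\qquad f(s)=\E\|\z(s)\|^2_{\Om_J(s)} ,
\]
so that $f(t)=\|\bxi\|^2_{\Om_i(t)}$.

\begin{lemma}\label{lem:rep}
The solutions of \eqref{eq:om} exist and are positive definite for all $t\ge0$, and $\sum_j\pi_j\Om_j\preceq c_0\Om$ for a constant $c_0$. Moreover,
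\begin{align}
\dot f&=\E\big\{\|\uu\|^2+\|\z\|^2_{\Z_J}\big\},\label{eq:f}\\
\bxi^\top\bm\eta_i(t)&=\textstyle\sum_k\mf m_k(0)^\top\bm\eta_k(0)+\psi,\label{eq:dual}
\end{align}
where $\psi$ is independent of $\mf x(0)$, has zero mean, and has variance
\[
\E\psi^2=\int_0^t\Big(\|\bar\uu\|^2+\sum_k\pi_k^{-2}\|\mf m_k\|^2_{\GG_k}\Big)\dd s .
\]
\end{lemma}
\begin{proof}
Since the chain runs backward, Dynkin's formula for functions $\varphi_j(s,\z)$ reads
\[
\tfrac{\mathrm d}{\mathrm ds}\E\varphi_J=\E\big\{\partial_s\varphi_J+(\partial_\z\varphi_J)\dot\z-\textstyle\sum_k\beta_{Jk}(\varphi_k-\varphi_J)\big\}.
\]
For $\varphi_j=\z^\top\Om_j\z$, the jump term cancels the coupling in \eqref{eq:om}, which leaves \eqref{eq:f}. If $\bxi\ne\mf0$, then $\z(0)\neq\mf0$ on every path, so $f(t)\ge f(0)>0$. Hence the $\Om_j$ are positive definite as long as they exist.

Let $\mf S=\sum_j\pi_j\Om_j$. In $\dot{\mf S}$, the coupling terms cancel with $\sum_j\dot\pi_j\Om_j$. Also, $\sum_j\pi_j\Om_j\W\Om_j\succeq\mf S\W\mf S$ by convexity. Thus $\mf S$ satisfies the hypothesis of item 1 of Lemma \ref{lem:path}. Choose $c_0\ge1$ with $\mf S(0)\preceq c_0\Om(0)$. By that lemma, $\mf q^\top(\mf S-c_0\Om)\mf q$ is nonincreasing along every solution of $\dot{\mf q}=(\A+\W\Om)\mf q$. Therefore $\mf S\preceq c_0\Om$, which also excludes finite escape.

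Next, Dynkin's formula for $\varphi_j=\z1_{j=k}$ gives
\[
\dot{\mf m}_k=(\A+\W\Om_k)\mf m_k-\textstyle\sum_j\beta_{jk}\mf m_j+\sum_j\beta_{kj}\mf m_k .
\]
This is the adjoint of \eqref{eq:eta}, so
\[
\tfrac{\mathrm d}{\mathrm ds}\textstyle\sum_k\mf m_k^\top\bm\eta_k=\big(\sum_k\Om_k\mf m_k\big)^\top\mf w-\sum_k\pi_k^{-1}\mf m_k^\top\mf C_k^\top\mf R_k^{-1}\mf v_k .
\]
Integrate, and note that $\mf m_k(t)=\bxi1_{k=i}$ and $\W^{1/2}\sum_k\Om_k\mf m_k=\bar\uu$. The It\^o isometry completes the proof.
\end{proof}

The analysis reduces to comparing three numbers:
\begin{align*}
F_c&=\|\bxi\|^2_{\Om(t)},\\
F_d&=\E\|\z(0)\|^2_{\Om(0)}+\E\int_0^t\big(\|\uu\|^2+\|\z\|^2_{\Z_J}\big)\dd s,\\
F_v&=\|\bar\z(0)\|^2_{\Om(0)}+\E\psi^2 .
\end{align*}
Under the nominal initialization, $\bm\eta_k(0)=\Om(0)(\mf x(0)-\mf x_0)$ for all $k$. Lemma \ref{lem:rep} then gives $\E\{\mf e_i(t)\}=\mf0$ and
\begin{equation}\label{eq:nominal}
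F_d=\bxi^\top\Om_i(t)\bxi,\qquad F_v=\bxi^\top\Om_i(t)\cP_i(t)\Om_i(t)\bxi .
\end{equation}
For any initialization, the Cauchy-Schwarz inequality and \eqref{eq:trans} yield
\[
\|\mf m_k(s)\|^2_{\GG_k}\le h_{ik}(t,s)\,\pi_k(s)\,\E\{\|\z(s)\|^2_{\GG_k}1_{J(s)=k}\}.
\]
Applying Jensen's inequality to $\bar\z(0)$ and $\bar\uu$ as well, we obtain
\begin{equation}\label{eq:fv}
F_v\le\E\|\z(0)\|^2_{\Om(0)}+\E\int_0^t\big(\|\uu\|^2+h_{iJ(s)}(t,s)\|\z\|^2_{\Z_J}\big)\dd s .
\end{equation}

\subsection{Boundedness for Every Consensus Gain}
However slowly the walk moves, it can be at any sensor after a fixed delay $\tau$. We use this to show that its cost $F_d$ dominates a fixed fraction of the centralized one. Set
\[
\tau=\frac{\ln(2M)}{\sigma},\qquad K_1=8+(8M+10)gw\tau^2\ex^{2a\tau},\qquad K=K_1+2g\tau\ex^{2a\tau}(pK_1+w\tau).
\]

\begin{lemma}\label{lem:any}
For $0\le s_1\le s_2\le t$,
\begin{equation}\label{eq:window}
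\E\int_{s_1}^{s_2}\|\uu\|^2\dd s+\E\int_{s_1}^{\max\{s_1,s_2-\tau\}}\|\z\|_\GG^2\dd s\le K_1\big(f(s_2)-f(s_1)\big).
\end{equation}
Moreover, $F_c\le KF_d$ and $F_v\le F_d/\pi_i(t)\le(M+1)F_d$.
\end{lemma}
\begin{proof}
For $s_1\le s\le s_2-\tau$, let $\z'(s)=\bm\Phi(s,s+\tau)\z(s+\tau)$. By \eqref{eq:z},
\[
\Delta(s):=\E\|\z(s)-\z'(s)\|^2\le w\tau\ex^{2a\tau}\,\E\int_s^{s+\tau}\|\uu\|^2\dd r .
\]
The vector $\z'(s)$ is $\mathcal F_{s+\tau}$-measurable and $\rho(\tau)=1/2$. Hence \eqref{eq:cond} gives $\E\|\z'\|_\GG^2\le2\E\|\z'\|^2_{\Z_J}$. Using \eqref{eq:zbound},
\[
\E\|\z\|_\GG^2\le4\E\|\z'\|^2_{\Z_J}+2g\Delta\le8\E\|\z\|^2_{\Z_J}+(8M+10)g\Delta .
\]
Integrating in $s$ and using \eqref{eq:f} proves \eqref{eq:window}.

Let $t_0=\max\{0,t-\tau\}$. By \eqref{eq:window} on $[0,t]$,
\[
\E\Big\{\|\z(0)\|^2_{\Om(0)}+\int_0^t\|\uu\|^2\dd s+\int_0^{t_0}\|\z\|_\GG^2\dd s\Big\}\le K_1F_d .
\]
Apply \eqref{eq:central} to each path, at the times $t_0$ and $t$. With Assumption \ref{as:p}, this gives
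\[
\E\|\z(t_0)\|^2\le pK_1F_d,\qquad F_c\le K_1F_d+g\int_{t_0}^t\E\|\z\|^2\dd s .
\]
On $[t_0,t]$, variation of constants gives $\E\|\z(s)\|^2\le2\ex^{2a\tau}(pK_1+w\tau)F_d$. Therefore $F_c\le KF_d$.

The bounds on $F_v$ follow from \eqref{eq:fv}, from $h_{ik}(t,s)\le1/\pi_i(t)$ and from \eqref{eq:zbound}.
\end{proof}

\subsection{Analysis under Fast Mixing}
When $\sigma$ is large, both constants can be brought close to one. The difficulty is that $\z(s)$ is correlated with $J(s)$. We show that the variance of $\uu$ pays for this correlation, so that no stability property of the centralized filter is needed.

\begin{lemma}\label{lem:fast}
Let $\sigma\ge4a$ and $\varepsilon:=M^2g(p/\sigma+2w/\sigma^2)<1/5$. Then
\[
F_c\le\frac{1}{1-5\varepsilon}F_d,\qquad F_v\le\frac{1+3\varepsilon}{1-5\varepsilon}F_d .
\]
\end{lemma}
\begin{proof}
Let $F_*=\max\{F_c,F_d\}$. We have $\|\bxi\|^2\le pF_*$ and $\E\int_0^t\|\uu\|^2\le F_*$. Solving \eqref{eq:z} backward from $t$ therefore gives
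\[
\E\|\z(s)\|^2\le2\ex^{2a(t-s)}\big(p+w(t-s)\big)F_* .
\]
Since $\sigma-2a\ge\sigma/2$,
\begin{equation}\label{eq:B}
B:=g\int_0^t\rho(t-s)\E\|\z(s)\|^2\dd s\le2MgF_*\int_0^\infty\ex^{-\sigma r/2}(p+wr)\dd r=\frac{4\varepsilon}{M}F_* .
\end{equation}
By \eqref{eq:fv}, \eqref{eq:mix} and \eqref{eq:zbound},
\begin{equation}\label{eq:upper}
F_v\le F_d+(M+1)B\le F_d+8\varepsilon F_* .
\end{equation}

To bound $F_d$ from below, put $\tilde\z=\z-\bar\z$ and $\tilde\uu=\uu-\bar\uu$. Drop the nonnegative term $\|\tilde\z\|^2_{\Z_J}$ and use \eqref{eq:cond} with $r=t$ to get
\begin{equation}\label{eq:split}
\E\|\z(s)\|^2_{\Z_J}\ge\big(1-\rho(t-s)\big)\|\bar\z(s)\|^2_\GG+2\chi(s),\qquad \chi=\E\{\bar\z^\top\Z_J\tilde\z\}.
\end{equation}
We have $\tilde\z(s)=-\int_s^t\bm\Phi(s,r)\W(r)^{1/2}\tilde\uu(r)\dd r$, where $\tilde\uu(r)$ is centered and $\mathcal F_r$-measurable. Hence
\[
\chi(s)=-\int_s^t\E\Big\{\bar\z(s)^\top\big(\E\{\Z_J(s)\mid\mathcal F_r\}-\GG(s)\big)\bm\Phi(s,r)\W(r)^{1/2}\tilde\uu(r)\Big\}\dd r .
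\]
A symmetric matrix $\mf D$ with $-\rho\GG\preceq\mf D\preceq\rho\GG$ satisfies $|\mf q^\top\mf D\mf q'|\le\rho\|\mf q\|_\GG\|\mf q'\|_\GG$ for all $\mf q,\mf q'$. So \eqref{eq:cond} implies
\[
|\chi(s)|\le M\sqrt{gw}\,\|\bar\z(s)\|_\GG\int_s^t\ex^{-(\sigma-a)(r-s)}\big(\E\|\tilde\uu(r)\|^2\big)^{1/2}\dd r .
\]
Note that $M^2gw/(\sigma-a)^2\le\frac{16}{9}M^2gw/\sigma^2\le\varepsilon$. The Cauchy-Schwarz inequality and Young's convolution inequality now yield
\[
2\int_0^t|\chi|\le2\Big(\varepsilon\int_0^t\|\bar\z\|_\GG^2\Big)^{1/2}\Big(\E\int_0^t\|\tilde\uu\|^2\Big)^{1/2}\le\varepsilon\int_0^t\|\bar\z\|^2_\GG+\E\int_0^t\|\tilde\uu\|^2 .
\]
Insert this bound and \eqref{eq:split} in the definition of $F_d$. Since $\E\|\uu\|^2=\|\bar\uu\|^2+\E\|\tilde\uu\|^2$, the variance of $\uu$ cancels, and
\[
F_d\ge\|\bar\z(0)\|^2_{\Om(0)}+\int_0^t\big(\|\bar\uu\|^2+(1-\varepsilon)\|\bar\z\|_\GG^2\big)\dd s-B\ge(1-\varepsilon)F_c-4\varepsilon F_* .
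\]
The last step uses \eqref{eq:B} and applies \eqref{eq:central} to the mean path, which ends at $\bar\z(t)=\bxi$. It follows that $F_*\le F_d+5\varepsilon F_*$. This is the first claim, and \eqref{eq:upper} then gives the second.
\end{proof}

\subsection{Effect of the Initialization}\label{sec:init}
In Lemma \ref{lem:rep}, the initial data are multiplied by $\z(0)$. The next lemma shows that this vector is small when $t$ is large. From here on, $C$ denotes positive constants that do not depend on time, on $i$ or on $\bxi$.

\begin{lemma}\label{lem:forget}
Under Assumption \ref{as:obs}, there is $\nu>0$ such that $\E\|\z(0)\|^2\le C\ex^{-\nu t}\|\bxi\|^2_{\Om_i(t)}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:rep} and \eqref{eq:zbound}, $\Om_j\preceq(M+1)c_0p_1^{-1}\I$. Hence $f(s)\le C\,\E\|\z(s)\|^2$. Let $T_1=T_o+\tau$ and $s+T_1\le t$. Apply \eqref{eq:obs} to each path, with $\mf d=\W^{1/2}\uu$, and then use \eqref{eq:window}. The result is
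\[
f(s)\le C\big(f(s+T_1)-f(s)\big).
\]
Thus the nondecreasing function $f$ grows by a factor of at least $1+1/C$ on each interval of length $T_1$, so $f(0)\le C\ex^{-\nu t}f(t)$. Finally, $\E\|\z(0)\|^2\le Cf(0)$ because all $\Om_j(0)\succ\mf0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof1}
Lemma \ref{lem:rep} shows that the algorithm is well defined and, under the nominal initialization, unbiased. The inequality $F_v\le F_d/\pi_i(t)$ and \eqref{eq:nominal} complete item \ref{it:unb}.

Suppose that $F_c\le k_1F_d$ and $F_v\le k_2F_d$ for all $t,i,\bxi$, with constants $k_1,k_2\ge1$. By \eqref{eq:nominal} and the optimality of the centralized filter,
\[
\PP\preceq\cP_i\preceq k_2\PP_i\preceq k_1k_2\PP .
\]
Hence item \ref{it:all} holds for any $b(\kappa)\ge k_1k_2-1$. Lemma \ref{lem:any} provides $k_1=K$ and $k_2=M+1$ for every $\kappa>0$. Under the conditions of item \ref{it:rate} we have $\varepsilon\le1/24$, and Lemma \ref{lem:fast} provides constants with
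\[
k_1k_2-1=\frac{13\varepsilon-25\varepsilon^2}{(1-5\varepsilon)^2}\le24\varepsilon .
\]
This is \eqref{eq:b}. The order $1/\kappa$ follows from Lemma \ref{lem:mix}.

For item \ref{it:init}, recall that Lemmas \ref{lem:any} and \ref{lem:fast} hold for any initialization. By \eqref{eq:f}, \eqref{eq:dual} and Lemma \ref{lem:forget},
\begin{align*}
F_d&\le f(t)+C\,\E\|\z(0)\|^2\le(1+C\ex^{-\nu t})f(t),\\
\E(\bxi^\top\Om_i\mf e_i)^2&\le F_v+C\,\E\|\z(0)\|^2\le(k_2+C\ex^{-\nu t})f(t),\\
(\bxi^\top\Om_i\E\mf e_i)^2&\le C\,\E\|\z(0)\|^2\le C\ex^{-\nu t}f(t),
\end{align*}
where $f(t)=\bxi^\top\Om_i(t)\bxi$. The first line gives $\PP_i\preceq k_1(1+C\ex^{-\nu t})\PP$, and the second gives $\E\{\mf e_i\mf e_i^\top\}\preceq(k_2+C\ex^{-\nu t})\PP_i$. Together they prove the second-moment bound. The third line with $\bxi=\E\mf e_i(t)$ gives $\|\E\mf e_i\|^2_{\Om_i}\le C\ex^{-\nu t}$. Since $\PP_i$ is bounded, the bias decays exponentially. \qed

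\subsection{Proof of Theorem \ref{th:odeftc}}\label{sec:proof2}
\emph{Item \ref{it:theta}.} First, $H_{\mathcal G}\ge\operatorname{tr}\Q^+\ge1/\lambda_{\mathcal G}$. Let $\mf q\in\mathbb R^N$ have average $\bar q$. Since $q_k-\bar q=(\Q^+\bm\iota_k)^\top\Q\mf q$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:res}
N(q_k-\bar q)^2\le H_{\mathcal G}\,\mf q^\top\Q\mf q .
\end{equation}
Therefore $\|\mf q\|^2=N\bar q^2+\|\mf q-\bar q\mf1\|^2\le2Nq_k^2+3H_{\mathcal G}\,\mf q^\top\Q\mf q$, which means that $\theta_{\mathcal G}\le3H_{\mathcal G}/2$. Conversely, the vector $\mf q=(\Q^+)_{kk}\mf1-\Q^+\bm\iota_k$ has $q_k=0$, $\mf q^\top\Q\mf q=(\Q^+)_{kk}$ and $\|\mf q\|^2>N(\Q^+)_{kk}^2$. Hence $\theta_{\mathcal G}>H_{\mathcal G}/2$.

\emph{Item \ref{it:above}.} Suppose first that $\PP_i\equiv\PP$, and let $\Y=\I_N\otimes\PP$. The stacked error has the dynamic matrix
\[
\A^*=\I_N\otimes\A-\Y\big(N\textstyle\sum_k\mf E_k\otimes\GG_k+\kappa\Q\otimes\I_n\big)
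\]
and the noise intensity $\mf1\mf1^\top\otimes\W+N^2\sum_k\mf E_k\otimes\PP\GG_k\PP$. As in \cite{Battilotti2020,note}, let $\mf X$ be its covariance minus $\mf1\mf1^\top\otimes\PP$. Write $\mathcal L\mf X=\dot{\mf X}-\A^*\mf X-\mf X\A^{*\top}$. Then $\mf X(0)=\mf0$, and \eqref{eq:ckb} gives
\begin{align*}
\mathcal L\mf X&=\textstyle\sum_k(N\bm\iota_k-\mf1)(N\bm\iota_k-\mf1)^\top\otimes\PP\GG_k\PP,\\
\mathcal L\Y&=\I_N\otimes\W+\Y\mf D\Y,\qquad \mf D=\textstyle\sum_k(2N\mf E_k-\I_N)\otimes\GG_k+2\kappa\Q\otimes\I_n .
\end{align*}
By \eqref{eq:res}, $\mf0\preceq\mathcal L\mf X\preceq NgH_{\mathcal G}\,\Y(\Q\otimes\I_n)\Y$. Since $\GG\preceq g\I$, we also have, for every $\theta\ge0$,
\begin{equation}\label{eq:D}
\mf D\succeq\textstyle\sum_k(2N\mf E_k+2\theta\Q-\I_N)\otimes\GG_k+2(\kappa-g\theta)\Q\otimes\I_n .
\end{equation}
For $\theta=\theta_{\mathcal G}$, the sum is positive semidefinite, so $\mathcal L(b_0\Y-\mf X)\succeq\mf0$. Variation of constants yields $\mf0\preceq\mf X\preceq b_0\Y$. The diagonal blocks give the first claim.

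For the second claim, we show that $\A^*$ is exponentially stable. Take $\theta\in(\theta_{\mathcal G},\kappa/g)$. The matrices $2N\mf E_k+2\theta\Q-\I_N$ are now positive definite: a null vector would be a multiple of $\mf1$, and the quadratic form equals $N$ at $\mf1$. By \eqref{eq:D},
\[
\I_N\otimes\GG+\Q\otimes\I_n\preceq C\mf D .
\]
Along $\dot{\mf e}=\A^*\mf e$, the function $V=\mf e^\top\Y^{-1}\mf e$ satisfies $\dot V\le-\mf e^\top\mf D\mf e$. Moreover, $\dot{\mf e}=(\I_N\otimes\A)\mf e+\mf d$ with $\|\mf d\|^2+\|\mf e\|^2_{\I_N\otimes\GG}\le C\mf e^\top\mf D\mf e$. Applying \eqref{eq:obs} at each node gives $V(s)\le C(V(s)-V(s+T_o))$. Since $p_1\I\preceq\Y\preceq p\I$, this proves uniform exponential stability.

Under \eqref{eq:layer}, the actual dynamic matrix and noise intensity differ from those above by bounded terms that tend to zero. By Gronwall's inequality, the actual dynamics are exponentially stable as well. The difference of the two stacked covariances solves a Lyapunov equation with these dynamics and a vanishing input. It therefore tends to zero, which proves the claim.

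\emph{Item \ref{it:below}.} Since $\kappa/g<\theta_{\mathcal G}$, there is a node $k$ with $\ell:=\lambda_{\min}(N\mf E_k+(\kappa/g)\Q)<1/2$. Take $\A=1$, $\W=w>0$, $\mf C_k=\sqrt g$, and $\mf C_j=0$ for $j\ne k$. Then $\PP(t)\to(1+\sqrt{1+gw})/g$. The dynamic matrix of the stacked error is
\[
\A^*(t)=\I-\operatorname{diag}(\PP_i(t))\,(Ng\mf E_k+\kappa\Q).
\]
Its off-diagonal entries are nonnegative. It converges to a symmetric irreducible matrix whose largest eigenvalue is
\begin{equation}\label{eq:eig}
\alpha=1-(1+\sqrt{1+gw})\,\ell .
\end{equation}
Choose $w$ so small that $\alpha>0$, and let $\mf q$ be the corresponding Perron vector. For some $t_1$ and all $t\ge t_1$, $\A^*(t)\mf q\ge(\alpha/2)\mf q$ entrywise. The solution of $\dot{\mf r}=\A^*(t)\mf r$ with $\mf r(0)=\mf1$ is positive. By comparison, $\mf r(t)\ge C^{-1}\ex^{\alpha t/2}\mf q$ for $t\ge t_1$. The initial error alone contributes $\PP_0r_i(t)^2$ to $\cP_i(t)$, so $\cP_i(t)\to\infty$. \qed

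\section{Examples}\label{sec:ex}
The following scalar examples, all with $\mf R_i=1$, can be checked by hand.

\emph{A fixed graph.} Take two connected nodes, with $\A=\W=\mf C_1=1$ and $\mf C_2=0$. The value in \cite{note} is $\kappa_0=1/4$, whereas $g\theta_{\mathcal G}=3/4$. For $\kappa=1/2$, formula \eqref{eq:eig} gives
\[
\alpha=1-(1+\sqrt2)(3-\sqrt5)/2\approx0.078>0,
\]
so ODEFTC diverges at twice the claimed sufficient gain. Algorithm \eqref{eq:alg} has bounded error covariance for every $\kappa>0$.

\emph{A jointly connected graph.} Keep this plant and sensor, and add a third node with $\mf C_3=0$. Let the edges $\{1,2\}$ and $\{2,3\}$ be active alternately, for one time unit each. Give ODEFTC the exact values $\PP_i\equiv\PP\equiv1+\sqrt2$. The response $\mf r$ to the initial error $\mf1$ stays positive. While node 3 is isolated, $r_3$ is multiplied by $\ex$. In the other phase it becomes
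\[
\ex\,\big((1+\zeta)r_3+(1-\zeta)r_2\big)/2\ge\ex\,r_3/2,\qquad \zeta=\ex^{-2\kappa\PP}.
\]
Since $\ex^2/2>1$, ODEFTC diverges for \emph{every} gain, while Theorem \ref{th:main} applies for every gain.

\emph{Sharpness in $\kappa$.} Take the complete graph, $\A=\W=0$, $\PP_0=p$, and a single sensor with $\GG_1=g$. Then $h_{11}(t,s)=1+M\ex^{-\sigma(t-s)}$, with $M=N-1$ and $\sigma=\kappa N$. For $i=1$ and $\bxi=1$, we get $F_d=1/p+g\int_0^th_{11}\dd s$ and $F_v=1/p+g\int_0^th_{11}^2\dd s$. By \eqref{eq:nominal}, for fixed $t>0$,
\[
\cP_1(t)=\frac{F_v}{F_d^2}=\Big(1+\frac{M^2g\PP(t)}{2\sigma}+O(\sigma^{-2})\Big)\PP(t).
\]
Since $\PP(t)$ is close to $p$ for small $t$, the leading term of \eqref{eq:b} is sharp for algorithm \eqref{eq:alg} up to an absolute constant.

\emph{Sharpness in $T$.} Take $\A=0$, $\W=w>0$, a single sensor with $\GG_1=g$, and $\PP\equiv p=\sqrt{w/g}$. Let a connected graph be switched on and off for periods of length $T/2$, so that Assumption \ref{as:net} holds with $\delta=1/4$. At the end of a silent period, a node without a sensor only has data that are at least $T/2$ old. Its mean square error is then at least $p+wT/2$, whatever the estimator. Hence no algorithm improves the worst-case order $O(T)$ attained by \eqref{eq:alg} with $\kappa=1/T$.

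\section{Conclusions}
Weighting the neighbors by their information matrices removes both the gain threshold and the auxiliary fixed-time protocol of ODEFTC. For LTV systems with bounded coefficients and a nonsingular prior, on uniformly jointly strongly connected networks, the resulting estimator has bounded error covariance for every positive gain exactly when the centralized filter does. Its relative gap is $O(1/\kappa)$, uniformly in time, for large $\kappa$ with $\kappa T\le1$. For the original ODEFTC on a fixed undirected graph, the worst-case threshold is $g\theta_{\mathcal G}$, which is determined within a factor of three by the diagonal of the Laplacian pseudoinverse.

\appendix
\section*{Appendix}
We prove Lemma \ref{lem:mix}. Put
\[
T'=\max\{T,1/\kappa\},\qquad \zeta=\min\{1,\delta/N\},\qquad \mu=\zeta^N\ex^{-N^2\kappa T'}/N .
\]
Fix $s$ and $k$, and let $\mf q(t)=\ex^{\kappa N(t-s)}\bm\Pi(t,s)\bm\iota_k$. By \eqref{eq:alg-pi}, $\dot q_i\ge\kappa\sum_j\omega_{ij}q_j\ge0$.

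We claim that, for $0\le m\le N-1$, at least $m+1$ entries of $\mf q(s+mT')$ are not smaller than $\zeta^m$. This is clear for $m=0$. Suppose that it holds for some $m<N-1$, and let $\mathcal S$ index $m+1$ such entries. By Assumption \ref{as:net}, during the next interval of length $T'$ the entries outside $\mathcal S$ increase in total by at least $\kappa\delta T'\zeta^m\ge\delta\zeta^m$. So one of them reaches $\zeta^{m+1}$, and the claim follows by induction.

Consequently, all entries of $\bm\Pi(s+NT',s)$ are at least $\mu$. This gives $\pi_j(t)\ge\mu$ for $t\ge NT'$. For smaller $t$, we have $\pi_j(t)\ge\ex^{-\kappa Nt}/N\ge\mu$.

A column-stochastic matrix with entries at least $\mu$ contracts the $\ell^1$ norm of zero-sum vectors by the factor $1-N\mu\le\ex^{-\mu}$. Each entry of a zero-sum vector is at most half its $\ell^1$ norm in absolute value. Applying these facts to $\bm\Pi(t,s)(\bm\iota_k-\bm\pi(s))$, we get
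\[
|\Pi_{jk}(t,s)-\pi_j(t)|\le\ex^{-\mu\lfloor(t-s)/(NT')\rfloor}\le2\ex^{-\mu(t-s)/(NT')} .
\]
Thus \eqref{eq:mix} holds with $M=2/\mu$ and $\sigma=\mu/(NT')$. If $\kappa T\le1$, then $\kappa T'=1$, so $\mu$ depends only on $N$ and $\delta$, and $\sigma=\kappa\mu/N$.

For a fixed undirected graph, $\pi_j\equiv1/N$ and
\[
h_{jk}(t,s)-1=N(\bm\iota_j-\mf1/N)^\top\ex^{-\kappa\Q(t-s)}(\bm\iota_k-\mf1/N).
\]
Both vectors are orthogonal to $\mf1$ and have squared norm $1-1/N$. The absolute value is therefore at most $(N-1)\ex^{-\kappa\lambda_{\mathcal G}(t-s)}$. \qed

\end{document}
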